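# When Knowing a Quantum Eavesdropper Does Not Help to Improve on Mosaics of Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mosaic of balanced incomplete block designs (BIBDs) with $k$ codewords per message leaks at most $d/k$ nats to any eavesdropper with a $d$-dimensional quantum system. We ask how much a code can gain from knowing her channel. If her states commute, it can remove the leakage as soon as $k\ge d$. In contrast, for large $d$ and $d\le k\le d^2/1500$, we construct a pure-state channel on which every code of the same size with error at most $1/6$ leaks a constant times $d/k$. For $k\ge d^2$, zero leakage is always possible.

We then consider symmetric memoryless channels, a uniformly random public code, and security functions with preimages of equal size. Suppose that the randomization rate and the larger rate of the public code both lie strictly between the critical rate and a single-letter entropy $R_*$. We determine the least leakage up to a factor $1+o(1)$ and show that every mosaic of BIBDs attains it. The threshold $R_*$ cannot be raised, and it can approach twice the logarithm of the output dimension.

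## 1 Introduction

We study the least leakage that a security layer can achieve on top of a given transmission code. In a modular wiretap code, the $v$ codewords of a public code are divided into blocks of size $k$, one for each message, and the sender transmits a random element of the appropriate block. Boche, Cai and Wiese [1], extending the classical work [2], let a public seed select the division from a mosaic of designs. For a classical-quantum eavesdropper they bound the leakage by an order-2 Rényi quantity divided by $k$.

A mosaic of BIBDs is chosen without looking at the eavesdropper's states. A designer who knows these states could arrange that they cancel within each block. The bound of [1] for group divisible designs (GDDs) already depends on how the point classes fit the channel. The question is how far such tailoring can go.

Much of the work on converses does not address this question. The exact exponents in [4, 5, 6] concern random codebooks or hash ensembles, and so do not exclude a better individual function. Pathegama and Barg [7] prove optimality of coset coding with universally optimal codes for certain classical eavesdroppers. The closest result that we know is due to Li, Yao and Hayashi [3]. Their converse for privacy amplification covers all hash functions, and it is tight on one side of a critical rate. On the other side, where the achievable exponent is of order 2 as in [1], their examples show that neither the converse nor the achievable exponent is tight in general. For pure states with maximally mixed average, all positive leakage exponents lie on this second side.

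We prove two lower bounds in the order-2 regime. The first is a one-shot bound for arbitrary seeds and stochastic encoders with error at most $1/6$. It shows that, in the worst case over channels of large dimension $d$, the order $d/k$ cannot be improved for $d\le k\le d^2/1500$. This is a quantum effect, since commuting states admit zero leakage throughout that range. The dimension count behind it is familiar from the almost Euclidean subspaces of the trace class [8].

The second bound concerns a fixed symmetric memoryless channel and almost every public code. It applies to all security functions with preimages of equal size, even those chosen with full knowledge of the code and the channel. When both rates lie between the critical rate and $R_*$, none of them beats a mosaic of BIBDs by more than a factor $1+o(1)$. The difficulty is that a small relative entropy is compatible with a large $\chi^2$-divergence concentrated on a small subspace. We overcome it by describing this subspace through a short sample of the block, which permits a union bound. A vector balancing argument then shows that the threshold $R_*$ is sharp.

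## 2 Basic Notations and Definitions

### 2.1 Communication Scenarios

Logarithms are natural. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $A_+$ for the positive part of a Hermitian $A$. The function $\operatorname{tr}A_+$ is monotone and subadditive.

Let $\mathcal X=\{1,\dots,v\}$ index the public code, and let $V(x)$ be the eavesdropper's state when codeword $x$ is sent. For $B\subseteq\mathcal X$ put $V_B=|B|^{-1}\sum_{x\in B}V(x)$. The message set $\mathcal A$ has $a\ge2$ elements, and $v=ak$ with an integer $k\ge2$.

**Definition 2.1.** A *code* consists of a finite seed set $\mathcal S$ and, for each $s\in\mathcal S$, a stochastic encoder $E^s(x|\alpha)$ and a decoder $g^s:\mathcal X\to\mathcal A$. The seed is uniform, public and independent of the message. The *error* is the probability of $g^s(x)\ne\alpha$ for a uniform message. With $Z_s(\alpha)=\sum_xE^s(x|\alpha)V(x)$, the *leakage* is
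$$L=\max_P\ \mathbb E_s\,\chi(P;Z_s),$$
where $P$ ranges over message distributions and $\chi$ is the Holevo information.

The receiver is given $x$ without noise. This only strengthens lower bounds: a decoder behind a noisy channel is a randomized function of $x$, and randomization does not reduce the error. For every invertible state $\sigma$,
$$\chi(P;Z_s)=\sum_\alpha P(\alpha)D(Z_s(\alpha)\|\sigma)-D\Big(\sum_\alpha P(\alpha)Z_s(\alpha)\Big\|\sigma\Big).\tag{1}$$

### 2.2 Mosaics of Designs and Modular Codes

**Definition 2.2.** A *security function* $f:\mathcal S\times\mathcal X\to\mathcal A$ is *regular* if every block $B_{s,\alpha}=\{x:f(s,x)=\alpha\}$ has $k$ elements. Its *modular code* sends a uniform element of $B_{s,\alpha}$ and decodes with $f$. We write $L(f)$ for its leakage.

A regular $f$ is a *mosaic of BIBDs* if, for every $\alpha$, each point lies in $r$ of the blocks $(B_{s,\alpha})_{s}$ and each pair of distinct points lies in $\lambda$ of them. Then $|\mathcal S|k=vr$ and $r(k-1)=\lambda(v-1)$. Such mosaics always exist: take as seeds all maps $\mathcal X\to\mathcal A$ with fibres of size $k$. The mosaics of GDDs in [1] are also regular.

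### 2.3 Norms and Concentration

For $\tau>0$, the Bogoliubov–Kubo–Mori inner product of Hermitian operators is
$$\langle A,A'\rangle_\tau=\int_0^\infty\operatorname{tr}\big[A(\tau+u)^{-1}A'(\tau+u)^{-1}\big]\,du .$$
In an eigenbasis of $\tau$, it divides each matrix entry's contribution by the logarithmic mean of two eigenvalues. Hence $\langle A,\tau\rangle_\tau=\operatorname{tr}A$ and
$$\|A\|_\tau^2\le\|\tau^{-1/4}A\tau^{-1/4}\|_2^2\le\operatorname{tr}A^2\tau^{-1}.\tag{2}$$

Put $h^\pm_\tau(A,u)=\operatorname{tr}(\pm A-u\tau)_+$ and $h_\tau=h_\tau^++h_\tau^-$. After a change of variables, Frenkel's formula [9] states that for $\tau+A\ge0$,
$$D(\tau+A\|\tau)-\operatorname{tr}A=\int_0^\infty\frac{h^+_\tau(A,u)}{1+u}\,du+\int_0^1\frac{h^-_\tau(A,u)}{1-u}\,du.\tag{3}$$
Replace $A$ by $tA$, divide by $t^2$ and let $t\downarrow0$. This gives, for every Hermitian $A$ (cf. [10]),
$$\tfrac12\|A\|_\tau^2=\int_0^\infty h_\tau(A,u)\,du.\tag{4}$$
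By (4), $\|A\|_\tau\le\|A\|_\sigma$ whenever $\tau\ge\sigma$. Also, $\|CAC^*\|_{C\tau C^*}\le\|A\|_\tau$ for every invertible contraction $C$.

For an invertible state $\sigma$ define the truncated integral
$$I_\varepsilon(A)=\int_0^\varepsilon h_\sigma(A,u)\,du .$$

**Lemma 2.3.** *For a state $\rho$, $\Delta=\rho-\sigma$ and $0\le\varepsilon<1$,*
$$\frac{I_\varepsilon(\Delta)}{1+\varepsilon}\le D(\rho\|\sigma)\le\frac{\|\Delta\|_\sigma^2-I_\varepsilon(\Delta)}{1-\varepsilon}.$$

*Proof.* The lower bound is immediate from (3). The function $h^-=h^-_\sigma(\Delta,\cdot)$ is convex and vanishes at $1$, so $h^-(u)/(1-u)$ is nonincreasing. Chebyshev's integral inequality gives
$$\int_\varepsilon^1\frac{h^-(u)}{1-u}\,du\le\frac2{1-\varepsilon}\int_\varepsilon^1h^-(u)\,du .$$
Thus $(1-\varepsilon)D(\rho\|\sigma)\le I_\varepsilon(\Delta)+2\int_\varepsilon^\infty h_\sigma(\Delta,u)\,du$. Now apply (4). ∎

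The next lemma is the design calculation of [1, 2] in this norm.

**Lemma 2.4.** *For a mosaic of BIBDs, an invertible state $\sigma$ and every $\alpha$,*
$$\mathbb E_s\|Z_s(\alpha)-\sigma\|_\sigma^2\le\frac1{kv}\sum_x\|V(x)\|_\sigma^2+\|V_{\mathcal X}-\sigma\|_\sigma^2 .$$

*Proof.* Counting pairs of points shows that the left side equals
$$\frac{r-\lambda}{rkv}\sum_x\|V(x)-\sigma\|_\sigma^2+\frac{\lambda v}{rk}\|V_{\mathcal X}-\sigma\|_\sigma^2 .$$
Here $\lambda v\le rk$ and $\|V(x)-\sigma\|_\sigma^2=\|V(x)\|_\sigma^2-1$. ∎

We use two forms of the matrix Chernoff bound [11, Theorem 5.1.1]. Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$. Then
$$\mathbb E\|S\|\le2\|\mathbb ES\|+b\ln N.\tag{5}$$
If $\mathbb ES=m\mathbb 1$ and $0<\delta<1$, then
$$\Pr\big[\|S-m\mathbb 1\|>\delta m\big]\le2Ne^{-\delta^2m/(3b)}.\tag{6}$$

## 3 Main Results

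### 3.1 A Lower Bound for All Codes

**Theorem 3.1.** *Let $v=ak$, and consider channels $V$ on $\mathcal X$ with output dimension $d$.*

1. *Every mosaic of BIBDs has $L\le d/k$ on every such channel.*
2. *If $d$ exceeds an absolute constant and $d\le k\le d^2/1500$, there is a pure-state channel on which every code with error at most $1/6$ has*
$$L\ge5\cdot10^{-6}\,\frac dk .$$
3. *If $k\ge d^2$, every such channel has a seedless code with zero error and $L=0$. If the states $V(x)$ commute, $k\ge d$ suffices.*

Part 1 also follows from [1], and part 3 is an application of Tverberg's theorem [12], which has been used in a similar way for quantum error correction [13]. For part 2 we need a Euclidean analogue of subspace designs [14].

**Lemma 3.2.** *For large $b$ and $1\le\ell\le b/100$, there are $\ell$-dimensional subspaces $E_1,\dots,E_b$ of $\mathbb R^b$ with the following property. If the $i$-th column of a $b\times b$ matrix $X$ lies in $E_i$ and has length $w_i$ for every $i$, then $\sum_iw_i\le40\|X\|_1$.*

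*Proof.* We first find subspaces such that:

(∗) For every $j$-dimensional subspace $F$, at most $1000j$ of the $E_i$ contain a unit vector whose projection onto $F$ is longer than $1/2$.

Only $1\le j<b/1000$ needs proof. Let $E_i$ be the range of $G_i$, where the $G_i$ are independent $b\times\ell$ matrices with independent $N(0,1/b)$ entries. The standard bounds for Gaussian matrices [15, Corollary 5.35] give two facts.

- With probability tending to one, all singular values of all $G_i$ are at least $0.8$.
- For a fixed isometry $O:\mathbb R^j\to\mathbb R^b$, the events $\|O^TG_i\|>0.3$ are independent, and each has probability at most $e^{-b/200}$.

By the volume bound, the isometries have a $\frac18$-net in operator norm with at most $17^{bj}$ elements. The probability that $1000j$ of the above events occur for some element of the net is at most
$$17^{bj}\,b^{1000j}e^{-5bj}\le e^{-bj}.$$
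The sum over $j$ tends to zero. If $\|O^TG_i\|\le0.3$ and $O$ is within $1/8$ of an isometry onto $F$, every unit vector of $E_i$ has projection onto $F$ of length at most $0.3/0.8+1/8=1/2$. This proves (∗).

Write the columns of $X$ as $w_iu_i$ with unit vectors $u_i\in E_i$. For $\kappa>0$ let $S=(XX^T)^{1/2}+\kappa\mathbb 1$, with eigenvalues $s_1\ge\dots\ge s_b$. Let $j_i$ be the least $j$ such that the projection of $u_i$ onto the first $j$ eigenvectors is longer than $1/2$. Then
$$u_i^TS^{-1}u_i\ge\frac3{4s_{j_i}}.$$
By (∗), at most $1000j$ indices have $j_i\le j$. Summation by parts gives $\sum_is_{j_i}\le1000\operatorname{tr}S$. By Cauchy–Schwarz,
$$\Big(\sum_iw_i\Big)^2\le\Big(\sum_iw_i^2\,u_i^TS^{-1}u_i\Big)\cdot\frac43\sum_is_{j_i}\le\frac{4000}3(\operatorname{tr}S)^2,$$
where we used $\operatorname{tr}XX^TS^{-1}\le\operatorname{tr}S$. Let $\kappa\downarrow0$. ∎

*Proof of Theorem 3.1.* For part 1, take $\sigma=V_{\mathcal X}$ and restrict to its support. Use (1), Lemma 2.3 with $\varepsilon=0$, Lemma 2.4 and (2). Since $V(x)^2\le V(x)$,
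$$L\le\frac1{kv}\sum_x\operatorname{tr}V(x)\sigma^{-1}\le\frac dk .$$

For part 2, put $b=\lfloor d/2\rfloor$ and $\ell=\lceil2k/b\rceil$. Then $\ell\le6k/d\le b/100$. Let $(g_{ij})_{j\le\ell}$ be an orthonormal basis of the subspace $E_i$ from Lemma 3.2, and define
$$\varphi_{ij}=\tfrac1{\sqrt2}(e_i\oplus g_{ij})\in\mathbb C^b\oplus\mathbb C^b .$$
For real $c_{ij}$, the off-diagonal blocks of $\sum c_{ij}|\varphi_{ij}\rangle\langle\varphi_{ij}|$ are $X/2$ and $X^T/2$, where the $i$-th column of $X$ is $\sum_jc_{ij}g_{ij}$. Deleting the diagonal blocks does not increase the trace norm. Therefore
$$\Big\|\sum_{i,j}c_{ij}|\varphi_{ij}\rangle\langle\varphi_{ij}|\Big\|_1\ge\|X\|_1\ge\frac1{40\sqrt\ell}\sum_{i,j}|c_{ij}|.\tag{7}$$

There are $b\ell\ge2k$ pairs $(i,j)$. Choose a map $\pi$ from $\mathcal X$ to these pairs whose fibres have size at most $\lceil a/2\rceil\le2a/3$, and put $V(x)=|\varphi_{\pi(x)}\rangle\langle\varphi_{\pi(x)}|$.

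Consider any code with error at most $1/6$, and let the message be uniform. Let $q_{s,\alpha}$ be the distribution of $\pi(x)$ given $s$ and $\alpha$, and let $\bar q_s$ be its average over $\alpha$. Let $T_{s,\alpha}$ be the image under $\pi$ of the decoding set of $\alpha$. Reliability gives $\mathbb E\,q_{s,\alpha}(T_{s,\alpha})\ge5/6$. For fixed $s$, each pair belongs to at most $2a/3$ of the sets $T_{s,\alpha}$, so $\mathbb E\,\bar q_s(T_{s,\alpha})\le2/3$. Hence $\mathbb E\|q_{s,\alpha}-\bar q_s\|_1\ge1/3$.

Let $\bar Z_s$ be the average of $Z_s(\alpha)$ over $\alpha$. By (7),
$$\mathbb E\|Z_s(\alpha)-\bar Z_s\|_1\ge\frac1{120\sqrt\ell}\ge\frac1{300}\sqrt{\frac dk}.\tag{8}$$
Pinsker's and Jensen's inequalities give $L\ge d/(180000\,k)$.

For part 3, Tverberg's theorem says that any $(a-1)(N+1)+1$ or more points of $\mathbb R^N$ can be split into $a$ classes whose convex hulls have a common point. The states lie in an affine space of dimension $N=d^2-1$, or $N=d-1$ if they commute. Use the classes as decoding sets, and the convex coefficients of the common point as encoders. ∎

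**Remark 3.3.** By (8), the trace-distance bound of order $\sqrt{d/k}$ that follows from part 1 is also optimal in this range. We have not optimized the constants.

### 3.2 Exact Leakage on Memoryless Channels

**Definition 3.4.** A channel $V_1$ on a finite alphabet $\mathcal Y$ is *symmetric* if a group acts transitively on $\mathcal Y$ and each group element acts on the states $V_1(y)$ by a unitary conjugation. Let $\sigma_1$ be the uniform average of the states. We restrict to its support and call the dimension $d$. Put
$$\psi(t)=\ln\operatorname{tr}\big(\sigma_1^{\frac{1-t}{2t}}V_1(y)\sigma_1^{\frac{1-t}{2t}}\big)^t,\qquad R_{\rm cr}=\psi'(2).$$
The operators $\Phi(y)=e^{-\psi(2)/2}\sigma_1^{-1/4}V_1(y)\sigma_1^{-1/4}$ are unit vectors in the real Hilbert–Schmidt space of Hermitian matrices. On that space define
$$\Gamma=\frac1{|\mathcal Y|}\sum_y|\Phi(y)\rangle\langle\Phi(y)|,\qquad R_*=-\operatorname{tr}\Gamma\ln\Gamma .$$
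For words $y\in\mathcal Y^n$, let $V_n(y)$ and $\Phi(y)$ be the tensor products over the letters. Put $\sigma=\sigma_1^{\otimes n}$ and
$$Q=Q_n=\|V_n(y)\|_\sigma^2 .$$

By symmetry, $\psi$ and $Q$ do not depend on $y$. If $V_1(y)$ commutes with $\sigma_1$, then $Q=e^{n\psi(2)}$. The function $\psi$ is convex and $\psi(1)=0$, so $R_{\rm cr}\ge\psi(2)\ge0$.

The public code consists of independent uniform words $y_1,\dots,y_v\in\mathcal Y^n$, and $V(x)=V_n(y_x)$. Its rate and the randomization rate are
$$R=\lim\tfrac1n\ln v,\qquad R_f=\lim\tfrac1n\ln k .$$
The message rate is $R-R_f$. Such a public code is reliable when $R$ is below the receiver's Holevo information for uniform input.

**Theorem 3.5.** *Let $V_1$ be symmetric, let $R_{\rm cr}<R_f<R<R_*$, and let $\gamma>0$. With probability tending to one, the public code has both of the following properties.*

1. *Every regular security function, with any seed set, satisfies $L(f)\ge(1-\gamma)\dfrac{Q_n}{2k}$.*
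2. *Every mosaic of BIBDs satisfies $L(f)\le(1+\gamma)\dfrac{Q_n}{2k}$.*

*The function in part 1 may depend on both the channel and the public code.*

For the rest of this subsection we assume the hypotheses of the theorem, take $n$ large, and put
$$\eta=Q/k,\qquad\beta=e^{-\sqrt n}.$$
The symbol $\lesssim$ hides factors polynomial in $n$, which may depend on the channel, the rates and a fixed $\varepsilon$. A positive power of $\beta$ times such a factor tends to zero.

We first split each state into a small part and a part whose covariance is spread over more than $v$ directions. The truncation by pinching is the one used in [3].

**Lemma 3.6.** *There are projections $\Pi_y$ and Hermitian operators $U(y),\Theta(y)$ such that $V'(y):=\Pi_yV_n(y)\Pi_y=U(y)+\Theta(y)$ and:*

1. *$V'(y)\le\beta k\,\sigma$ and $\operatorname{tr}(\mathbb 1-\Pi_y)V_n(y)\le\beta\eta$ for all $y$.*
2. *$\|\Theta(y)\|_\sigma\le\sqrt{\beta Q}$ and $\big|\|U(y)\|_\sigma-\sqrt Q\big|\le\sqrt{\beta Q}$ for all $y$.*
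3. *For uniform $y$ and every Hermitian $A$, $\ \mathbb E\langle U(y),A\rangle_\sigma^2\le\frac{\beta Q}v\|A\|_\sigma^2$.*

*Proof.* Let $\nu\le(n+1)^d$ be the number of distinct eigenvalues of $\sigma$, and let a hat denote pinching by its eigenspaces. Then $A\le\nu\hat A$ for $A\ge0$. Fix $y$ and write $F=\sigma^{-1/4}V_n\sigma^{-1/4}$. Since $Q\ge\|\hat V_n\|_\sigma^2=\|\hat F\|_2^2\ge\nu^{-2}\|F\|_2^2$, (2) gives
$$\nu^{-2}e^{n\psi(2)}\le Q\le e^{n\psi(2)}.\tag{9}$$

Put $K=\beta k$, and let $\Pi$ project onto the joint eigenspaces of $\hat V_n$ and $\sigma$ on which $\hat V_n\le(K/\nu)\sigma$. Then $V'\le\nu\Pi\hat V_n\Pi\le K\sigma$.

Choose $\theta>0$ with $\psi(2+\theta)-\psi(2)<\theta R_f$. Data processing for the sandwiched Rényi divergence gives $\operatorname{tr}\hat V_n^{2+\theta}\sigma^{-1-\theta}\le e^{n\psi(2+\theta)}$. Hence, for some $c>0$,
$$\frac K\nu\operatorname{tr}\Pi^\perp V_n\le\|\Pi^\perp\hat F\|_2^2\le(\nu/K)^\theta e^{n\psi(2+\theta)}\le e^{-cn}Q .$$
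This proves part 1. Moreover,
$$\|V_n-V'\|_\sigma^2\le2\|\Pi^\perp F\|_2^2\le2\|\Pi^\perp F\Pi^\perp\|_2\|F\|_2\le2\nu\|\Pi^\perp\hat F\|_2\|F\|_2 .$$
The middle step is Cauchy–Schwarz for $\operatorname{tr}[(F^{1/2}\Pi^\perp F^{1/2})F]$. So $\|V_n-V'\|_\sigma^2/Q$ is exponentially small.

Choose $R<R'<R_*$, and let $P$ be the spectral projection of $\Gamma^{\otimes n}$ for the eigenvalues at most $e^{-nR'}$. Define
$$U(y)=e^{n\psi(2)/2}\,\sigma^{1/4}\big(P\Phi(y)\big)\sigma^{1/4}.$$
The symmetries act orthogonally, permute the vectors $\Phi(y)$ transitively and commute with $\Gamma^{\otimes n}$. Thus, for every $y$,
$$\|P^\perp\Phi(y)\|_2^2=\operatorname{tr}P^\perp\Gamma^{\otimes n}.$$
This is exponentially small by the scalar Chernoff bound, because $R'<R_*$.

By (2), the map $A\mapsto\sigma^{1/4}A\sigma^{1/4}$ is a contraction from $\|\cdot\|_2$ to $\|\cdot\|_\sigma$. So $\|V_n-U\|_\sigma^2/Q$ is exponentially small, which gives part 2 with $\Theta=V'-U$. The same contraction bounds the second-moment operator of $U$ by $e^{n\psi(2)-nR'}$. Part 3 follows from (9). ∎

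The union bound needs a form of (5) with a much smaller failure probability. We obtain it by allowing deletions.

**Lemma 3.7.** *Let $\zeta_1,\dots,\zeta_v\in\mathbb R^N$ be independent, with length at most $1$ and $\mathbb E\zeta_i\zeta_i^T\le\mathbb 1/v$. Let $M\ge1$. With probability at least $1-e^{-M}$, one can delete at most $3M$ of the vectors so that the remaining ones satisfy $\|\sum\zeta_i\zeta_i^T\|\le\ln N+6$.*

*Proof.* Inspect the vectors in order. Let $S$ be the sum of $\zeta_j\zeta_j^T$ over those kept before step $i$, and put $t_i=\zeta_i^Te^S\zeta_i/\operatorname{tr}e^S$. Keep $\zeta_i$ if $t_i\le1/M$.

The variable $z_i=\min\{Mt_i,1\}$ has conditional mean at most $M/v$. Hence $\mathbb Ee^{\sum z_i}\le e^{(e-1)M}$, and $\sum z_i\le3M$ with probability at least $1-e^{-M}$. In that event at most $3M$ vectors are deleted, and the $t_i$ of the kept vectors sum to at most $3$.

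By the Golden–Thompson inequality and $e^{\zeta\zeta^T}\le\mathbb 1+2\zeta\zeta^T$, keeping $\zeta_i$ multiplies $\operatorname{tr}e^S$ by at most $1+2t_i$. The final trace is therefore at most $Ne^6$. ∎

**Proposition 3.8.** *Fix $0<\varepsilon\le1/2$. With probability tending to one, there is a set $J\subseteq\mathcal X$ with $|J|\le\beta^{1/4}v$ such that*
$$I_\varepsilon(V_B-\sigma)\ge\frac{1-o(1)}{1+4\varepsilon}\cdot\frac\eta2$$
*uniformly over all $k$-sets $B\subseteq\mathcal X$ with $|B\cap J|\le\beta^{1/8}k$.*

*Proof.* Write $U_x=U(y_x)$, and similarly $V'_x$ and $\Theta_x$. A subscript $B$ denotes the average over $B$.

**Step 1: objects determined by a sample.** Put $\delta=\varepsilon/10$ and $m=\lceil\sqrt\beta\,k\rceil$. For an $m$-tuple $\omega$ of words, let $\rho_\omega$ and $\Theta_\omega$ be the averages of $V'$ and $\Theta$ over $\omega$. Define
$$F_\omega=(\rho_\omega-\sigma-4\delta\sigma)_++(\sigma-\rho_\omega-4\delta\sigma)_+,\qquad\tau_\omega=\sigma+\frac{F_\omega}{5\delta},$$
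$$p_\omega(A)=\min_{t\in\mathbb R}\|A-t(\Theta_\omega-\sigma)\|_{\tau_\omega}.$$
Since $\tau_\omega\ge\sigma$, the quadratic form $p_\omega^2$ lies between $0$ and $\|\cdot\|_\sigma^2$. So there is a linear contraction $T_\omega$ with
$$\|T_\omega A\|_\sigma^2=\|A\|_\sigma^2-p_\omega(A)^2 .$$
None of these objects depends on the public code.

**Step 2: properties of the public code.** The following three statements hold with probability tending to one.

**(P1)** $\|\sum_xc_xU_x\|_\sigma^2\lesssim Q\sum_xc_x^2$ for all real $c_x$.

Indeed, by (5) and Lemma 3.6, the Gram matrix $G=(\langle U_x,U_{x'}\rangle_\sigma)$ satisfies $\mathbb E\|G\|\lesssim Q$. Apply Markov's inequality.

**(P2)** There is a set $J$ with $|J|\le\beta^{1/4}v$ such that the off-diagonal part $G'$ of $G$, with the rows and columns in $J$ set to zero, satisfies $\|G'\|\lesssim\beta^{1/4}Q$.

Let $J$ consist of those $x$ with $\sum_{x'\ne x}G_{xx'}^2>\sqrt\beta Q^2$. This sum has mean at most $2\beta Q^2$, so $\mathbb E|J|\le2\sqrt\beta v$.

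We decouple as in the proof of [15, Theorem 5.62]. Averaging over all subsets $W\subseteq\mathcal X$ gives $\|G'\|\le4\,\mathbb E_W\|G'_{W,W^c}\|$. Fix $W$ and the codewords indexed by it. The vectors $b_x=(G_{x'x})_{x'\in W}$ for $x\notin W$ are then independent, and $\|\mathbb Eb_xb_x^T\|\le\beta Q\|G_{W,W}\|/v$.

Replace by zero each $b_x$ whose squared length exceeds $\sqrt\beta Q^2$. The matrix $G'_{W,W^c}$ arises from the matrix with these columns by setting some rows and columns to zero. By (5),
$$\mathbb E\|G'_{W,W^c}\|^2\le2\beta Q\,\mathbb E\|G\|+\sqrt\beta Q^2\ln v\lesssim\sqrt\beta Q^2 .$$
Markov's inequality proves (P2).

**(P3)** For every $\omega$ there is a set $J_\omega$ with $|J_\omega|\lesssim\sqrt\beta k$ and the following property. If $B'$ avoids $J_\omega$ and $\|T_\omega U_x\|_\sigma^2\le\beta^{1/4}Q$ for all $x\in B'$, then
$$\Big\|\sum_{x\in B'}T_\omega U_x\Big\|_\sigma^2\lesssim\beta^{1/4}Q\,|B'| .$$

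Apply Lemma 3.7 to the vectors $T_\omega U_x/(\beta^{1/4}Q)^{1/2}$, replacing those longer than $1$ by zero. The second-moment condition follows from Lemma 3.6. Take $M=mn\ln|\mathcal Y|+n$. The total failure probability over the $|\mathcal Y|^{mn}$ tuples is at most $e^{-n}$.

From now on fix a public code with these properties, and a set $B$ as in the statement. Put $\Delta'=V'_B-\sigma$. Steps 3–5 prove
$$I_\varepsilon(\Delta')\ge(1-o(1))\,\eta/2.\tag{10}$$
We may assume $I_\varepsilon(\Delta')\le\eta$. Since $h_\sigma(\Delta',\cdot)$ is nonincreasing, this gives $h_\sigma(\Delta',\delta)\le\eta/\delta$.

**Step 3: choosing the sample.** Draw $\omega$ by sampling $m$ codewords of $B$ independently and uniformly. This combines operator sampling [16] with Maurey's empirical method.

The matrices $(V'_B+\sigma)^{-1/2}(V'_x+\sigma)(V'_B+\sigma)^{-1/2}$ have mean $\mathbb 1$ and norm at most $2\beta k$, so (6) applies. Also $\mathbb E\|\Theta_\omega-\Theta_B\|_\sigma^2\le\beta Q/m\le\sqrt\beta\eta$. Hence some $\omega$ satisfies
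$$(1-\delta)\Delta'-2\delta\sigma\le\rho_\omega-\sigma\le(1+\delta)\Delta'+2\delta\sigma,\qquad\|\Theta_\omega-\Theta_B\|_\sigma^2\le2\sqrt\beta\,\eta.\tag{11}$$
Fix this $\omega$, and write $\tau,p,T$ for $\tau_\omega,p_\omega,T_\omega$.

By (11), $\pm(\rho_\omega-\sigma)-4\delta\sigma\le(1\pm\delta)(\pm\Delta'-\delta\sigma)$. Thus $\operatorname{tr}F_\omega\le2h_\sigma(\Delta',\delta)$, and
$$\operatorname{tr}(\tau-\sigma)\le\eta/\delta^2.\tag{12}$$
Conversely, $\pm(\rho_\omega-\sigma)\le4\delta\sigma+F_\omega$. Together with (11) this gives
$$\pm\Delta'\le\frac{6\delta\sigma+F_\omega}{1-\delta}\le\varepsilon\tau .$$
So $h_\tau(\Delta',u)$ vanishes for $u\ge\varepsilon$. It is at most $h_\sigma(\Delta',u)$ for every $u\ge0$. By (4),
$$I_\varepsilon(\Delta')\ge\tfrac12\|\Delta'\|_\tau^2\ge\tfrac12p(\Delta')^2.\tag{13}$$

**Step 4: individual codewords keep their length.** We use the contraction $C=\sigma^{1/2}\tau^{-1/2}$ of Datta and Renner [17], which satisfies $C\tau C^*=\sigma$. Put
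$$\Lambda_x=\int_0^\infty(\sigma+u)^{-1}V'_x(\sigma+u)^{-1}du,\qquad q_x=\|V'_x\|_\sigma,\qquad e_x=\|(\mathbb 1-C)V_x'^{1/2}\|_2^2 .$$
Then $0\le\Lambda_x\le\beta k\mathbb 1$ and $q_x=\|\Lambda_x^{1/2}V_x'^{1/2}\|_2$. Since $\|V'_x\|_\tau\ge\|CV'_xC^*\|_\sigma$,
$$q_x\|V'_x\|_\tau\ge\langle V'_x,CV'_xC^*\rangle_\sigma=\|\Lambda_x^{1/2}CV_x'^{1/2}\|_2^2\ge q_x^2-2q_x\sqrt{\beta k\,e_x}.$$
We have $V'_B\le2\tau$ and $\tau^{1/2}\ge\sigma^{1/2}$. Therefore
$$\frac1k\sum_{x\in B}e_x\le2\|\tau^{1/2}-\sigma^{1/2}\|_2^2\le2\operatorname{tr}(\tau-\sigma)\le2\eta/\delta^2 .$$
The average over $B$ of $\|V'_x\|_\sigma-\|V'_x\|_\tau$ is thus $\lesssim\sqrt{\beta Q}$. By Lemma 3.6, part 2, the same holds with $U_x$ in place of $V'_x$. Hence
$$\sum_{x\in B}\big(\|U_x\|_\sigma^2-\|U_x\|_\tau^2\big)\lesssim\sqrt\beta\,kQ .$$

The difference $\|A\|_\tau^2-p(A)^2$ is the square of a linear functional whose norm with respect to $\|\cdot\|_\sigma$ is at most one. By (P1), its sum over all the $U_x$ is $\lesssim Q$. Since $\sqrt\beta k\to\infty$, we conclude that
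$$\sum_{x\in B}\|TU_x\|_\sigma^2\lesssim\sqrt\beta\,kQ.\tag{14}$$

**Step 5: the block cannot cancel.** By (14), the number of $x\in B$ which lie in $J_\omega$ or satisfy $\|TU_x\|_\sigma^2>\beta^{1/4}Q$ is $\lesssim\beta^{1/4}k$. Apply (P1) to these points and (P3) to the others. This gives
$$\|TU_B\|_\sigma^2\lesssim\beta^{1/4}\eta .$$
Next apply (P2) and Lemma 3.6 to $B\setminus J$, and (P1) to $B\cap J$. This gives
$$\|U_B\|_\sigma^2\ge(1-o(1))\eta .$$
Therefore $p(U_B)^2\ge(1-o(1))\eta$. Finally,
$$\Delta'=U_B+(\Theta_\omega-\sigma)+(\Theta_B-\Theta_\omega).$$
The seminorm $p$ vanishes on the second term, and it is $o(\sqrt\eta)$ on the third by (11). Now (13) proves (10).

**Step 6: removing the truncation.** Put $\Delta=V_B-\sigma$, and let $\Omega$ be the average over $B$ of $\Pi_{y_x}^\perp V(x)\Pi_{y_x}^\perp$. Then $\operatorname{tr}\Omega\le\beta\eta$.

For $A\ge0$ and $0<w<1$ we have $\pm(\Pi^\perp A+A\Pi^\perp)\le wA+w^{-1}\Pi^\perp A\Pi^\perp$. Hence
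$$(1-w)V_B-\Omega/w\le V'_B\le(1+w)V_B+2\Omega/w .$$
For $0<u\le\varepsilon$, take $w=\varepsilon u$. Since $(1+u)(1+w)\le1+(1+2\varepsilon)u$ and $(1-u)(1-w)\ge1-(1+2\varepsilon)u$, we obtain
$$h_\sigma\big(\Delta',(1+2\varepsilon)u\big)\le(1+\varepsilon)h_\sigma(\Delta,u)+\frac{3\beta\eta}{\varepsilon u}.$$
Integrate this over $[\beta\eta,\varepsilon]$, and use $h_\sigma(\Delta',\cdot)\le2$ for smaller $u$. Because $\eta\to0$ and $\ln(1/(\beta\eta))=O(n)$, the result is
$$I_\varepsilon(\Delta')\le(1+4\varepsilon)I_\varepsilon(\Delta)+o(\eta).$$
Together with (10), this proves the proposition. ∎

*Proof of Theorem 3.5.* Independence gives $\mathbb E\|V_{\mathcal X}-\sigma\|_\sigma^2=(Q-1)/v$. So, with probability tending to one,
$$D(V_{\mathcal X}\|\sigma)\le\|V_{\mathcal X}-\sigma\|_\sigma^2\le nQ/v=o(\eta).\tag{15}$$
Fix a public code satisfying (15) and Proposition 3.8.

Let $B$ be any random $k$-set which contains each point with probability $k/v$. By Markov's inequality, $|B\cap J|\le\beta^{1/8}k$ with probability at least $1-\beta^{1/8}$. Thus
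$$\mathbb E\,I_\varepsilon(V_B-\sigma)\ge\frac{1-o(1)}{1+4\varepsilon}\cdot\frac\eta2.\tag{16}$$

For a regular $f$, (16) applies to $B_{s,\alpha}$ with uniform $s$ and $\alpha$. Use (1) for the uniform message, the lower bound of Lemma 2.3, and (15). They give
$$L(f)\ge\frac{1-o(1)}{(1+\varepsilon)(1+4\varepsilon)}\cdot\frac\eta2 .$$

For a mosaic of BIBDs, (16) applies to $B_{s,\alpha}$ for each fixed $\alpha$. Lemma 2.4 and (15) give $\mathbb E_s\|Z_s(\alpha)-\sigma\|_\sigma^2\le(1+o(1))\eta$. By (1) and the upper bound of Lemma 2.3,
$$L(f)\le\frac{\eta}{1-\varepsilon}\Big(1-\frac1{2(1+4\varepsilon)}+o(1)\Big).$$
Choose $\varepsilon$ small in terms of $\gamma$. ∎

**Remark 3.9.** Part 1 covers mosaics of GDDs whose point classes are fitted to the channel. It also limits the reuse of a seed. For $N$ independent uniform messages, the Holevo informations given the seed add up. So, under the hypotheses of the theorem, vanishing total leakage requires $N=o(k/Q_n)$ for every regular security function.

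### 3.3 Sharpness of the Threshold

**Theorem 3.10.** *Let $V_1$ be symmetric, let $R_*<R_f<R$, and let $v/k$ be a power of two. There is $c>0$ such that, with probability tending to one, the public code admits a seedless regular security function with $L(f)\le e^{-cn}Q_n/k$.*

We halve the code repeatedly, as in kernel thinning [18]. Up to a constant, the next lemma also follows from the analysis of the Gram–Schmidt walk in [19]. We give a direct proof.

**Lemma 3.11.** *Let $w_1,\dots,w_N$ be Euclidean vectors of length at most one, and let $\mu_j$ be the eigenvalues of their Gram matrix. There are signs $z_i$ with $\|\sum z_iw_i\|^2\le\sum_j\min\{\mu_j,1\}$.*

*Proof.* For $c\ge0$ let
$$g(c)=\min_{z\in[-1,1]^N}\Big(\Big\|\sum_iz_iw_i\Big\|^2+c\sum_i(1-z_i^2)\Big).$$
At a minimizer, the Gram submatrix on the coordinates with $|z_i|<1$ is at least $c\mathbb 1$, by the second-order condition. By interlacing, there are at most $n(c)=\#\{j:\mu_j\ge c\}$ such coordinates. Hence $g(c')\le g(c)+(c'-c)n(c)$ for $c'>c$.

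Since $g(0)=0$, Riemann sums give $g(1)\le\int_0^1n(c)\,dc=\sum_j\min\{\mu_j,1\}$. For $c=1$ the objective is concave in each coordinate, so its minimum is attained at a vertex. ∎

*Proof of Theorem 3.10.* Choose $0<t<1$ with $H_t:=\frac1{1-t}\ln\operatorname{tr}\Gamma^t<R_f$. This is possible because $H_t\to R_*$ as $t\uparrow1$.

Consider any $N$ codewords, with $N$ even. Let $S=\sum|\Phi(y_x)\rangle\langle\Phi(y_x)|$ be the sum over them, and let $S_0=N\Gamma^{\otimes n}$. We work on the support of $S_0$. By symmetry, $\langle\Phi(y)|S_0^{t-1}|\Phi(y)\rangle$ does not depend on $y$, so $\operatorname{tr}S_0^{t-1}(S-S_0)=0$. Concavity of $S\mapsto\operatorname{tr}S^t$ gives
$$\operatorname{tr}S^t\le\operatorname{tr}S_0^t=N^te^{n(1-t)H_t}.$$

Pair the codewords arbitrarily, and assign to each pair the vector $w=(\Phi(y_x)-\Phi(y_{x'}))/\sqrt2$. The operators $\Phi(y)$ are positive semidefinite, so these vectors have length at most one. Also $\sum|w\rangle\langle w|\le S$.

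Apply Lemma 3.11 with $\min\{\mu,1\}\le\mu^t$. Its signs split the set into two equal halves. The mean of $\Phi$ on each half differs from its mean on the whole set by at most
$$\sqrt2\,N^{t/2-1}e^{n(1-t)H_t/2}.$$
Start from $\mathcal X$ and continue until the blocks $B_\alpha$ have size $k$. Summing over $N=2k,4k,\dots$ and using (2), we get
$$\|V_{B_\alpha}-V_{\mathcal X}\|_\sigma^2\le\frac{12\,e^{n\psi(2)}}k\Big(\frac{e^{nH_t}}k\Big)^{1-t}\quad\text{for every }\alpha .$$
By (1) and Lemma 2.3,
$$L(f)\le2\max_\alpha\|V_{B_\alpha}-V_{\mathcal X}\|_\sigma^2+2\|V_{\mathcal X}-\sigma\|_\sigma^2 .$$
The bounds (9) and (15) do not use the position of the rates relative to $R_{\rm cr}$ and $R_*$. They show that both terms are exponentially smaller than $Q/k$. ∎

Thus, whenever $R_{\rm cr}<R_*$, the number $R_*$ in Theorem 3.5 cannot be replaced by a larger one.

## 4 Further Remarks

The threshold $R_*$ is at most $\ln d$ for commuting states, because the vectors $\Phi(y)$ then span at most $d$ dimensions. In general it is at most $2\ln d$. The following example shows that this bound is approached, in agreement with the quadratic threshold of Theorem 3.1.

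**Example 4.1.** Suppose that the states are pure and $\sigma_1=\mathbb 1/d$. Then $\psi(t)=(t-1)\ln d$ and $Q_n=d^n$. The $d(d+1)$ stabilizer states in prime dimension $d$ form a symmetric channel and a projective 2-design. For them, $\Gamma$ has the eigenvalue $1/d$ once and the eigenvalue $1/(d(d+1))$ with multiplicity $d^2-1$. The table gives rates in bits.

| Eavesdropper's channel | $Q_n$ | $R_{\rm cr}$ | $R_*$ |
|---|---|---|---|
| Binary symmetric, crossover $0.1$ | $1.64^n$ | $\approx0.809$ | $\approx0.965$ |
| Four BB84 states | $2^n$ | $1$ | $1.5$ |
| Six qubit stabilizer states | $2^n$ | $1$ | $\approx1.792$ |
| Stabilizer states, $d$ prime | $d^n$ | $\log_2d$ | $\log_2d+(1-\frac1d)\log_2(d+1)$ |

For the three pure-state rows, [1] gives $L\le d^n/k$. In the range of Theorem 3.5, the least leakage of any regular security function is $(\frac12+o(1))\,d^n/k$. There the bound of [1] can be improved by exactly a factor of two asymptotically, and the mosaics themselves are asymptotically optimal.

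**Example 4.2.** Theorem 3.5 does not extend to every public code. For the BB84 channel, let the public code and each of its blocks be unions of complete product bases. Every block then has the state $2^{-n}\mathbb 1$, so $L=0$. This is possible at all rates $\ln2<R_f<R<\ln4$. A designer who may also choose the public code can therefore gain where the designer of the security layer alone cannot.

We have not determined the least leakage when $R_f\le R_*\le R$. Our proof of Theorem 3.5 also needs symmetry and uniform encoding on blocks of equal size. Whether its lower bound holds for arbitrary stochastic encoders, as the one in Theorem 3.1 does, remains open.
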